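# When Vehicle Counts Determine the Social Cost: Traffic Diverges, Networks with Generic Costs, and Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Game theoretic models of lane and route choice are often calibrated from vehicle counts alone and then used to compute a social optimum. We study when exact equilibrium counts justify this step without a parametric assumption. At a two-exit diverge they do not. The calibrated bypassing model of Mehr, Li and Horowitz has a twin with the same equilibria, in which selfish drivers bypass too little rather than too much.

Our main result concerns networks with arbitrary origin–destination pairs and smooth separable costs, observed on a connected open set of demands with fixed routes in use. We give a combinatorial condition on a block of the network under which, for almost all costs, the counts determine its social cost on the observed routes and flow ranges, up to scale and a function of the demand. Without series or parallel links, the condition is also necessary for local data. In particular, two origins and one destination suffice whenever the used links form a simple 3-connected graph, however large.

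For the nonseparable costs of bypassing, no genericity is needed. Counts at all demands determine, up to scale, the cost of every lane assignment in which bypassing is voluntary. This holds with three or more exits when any lane may be used to bypass, and with two exits once any positive fraction of the vehicles can be commanded.

## 1 Introduction

Vehicles are easy to count, while the costs that their drivers perceive are hard to measure. Mehr, Li and Horowitz [1] modeled bypassing at a diverge as a Wardrop equilibrium and calibrated the costs from lane counts alone. They then found that selfish drivers bypass more than is socially optimal, and studied how autonomous vehicles could reduce the loss. Related models treat bifurcating lanes [2] and weaving ramps [3]. Counts, however, only show which options are cheapest, whereas the optimum depends on the sizes of cost differences. It is therefore important to know which conclusions come from the data and which come from the assumed formulas.

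Earlier work on unknown costs falls into two groups. The first fits costs to observed flows. In [4], all links share one unknown curve, rescaled by known free flow times and capacities. This method is used in [5] to estimate the price of anarchy, and finitely many preference parameters are inferred in [6].

The second group experiments on the network. In [7], tolls or controlled flow steer traffic to a given target. In [8], the optimum is approached with the help of observed social costs, and [9] shows that flows observed under tolls at a fixed demand do not suffice for this. We know of no earlier characterization of the networks in which counts determine the social cost when the link costs are unrelated unknown functions.

In this paper, we give such a characterization for almost all smooth separable costs. The obstruction is a set of two or more links that exchanges traffic with its surroundings through a single degree of freedom. If a block of the network has no such set, counts on any small open set of demands with fixed routes determine its social cost within the observed ranges, up to scale and a function of the demand (Theorem 1). If it has such a set, and no series or parallel links, then costs with identical local counts rank assignments in opposite orders (Theorem 2). Two demand parameters can thus identify arbitrarily many unknown functions. Nonlinearity is essential, since the conclusion can fail for affine costs.

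We then return to bypassing, with arbitrary continuous monotone costs of the same structure as in [1] and with counts at all demands. Among assignments in which bypassing is voluntary, the two-exit diverge without commanded vehicles is the only case in which identification fails (Proposition 6 and Theorems 3 and 4). In that case the counts cannot even tell whether there is too much bypassing or too little (Proposition 5).

Several ideas are borrowed. Extracting a scale from indifferences through Cauchy's equation is the method of additive utility theory [10, 11]. Wardrop's equalities are abelian relations in the sense of web geometry, and bounding such relations by powers of linear forms is classical there [12]. In continuous linear media, two current fields are known to determine a conductivity up to scale [13]. We also use standard matroid theory [14]. The main new step is the perturbation argument of Proposition 4.

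Section 2 describes the model, and Section 3 proves the network theorems. Section 4 draws consequences for calibration. Sections 5 and 6 treat diverges without and with commanded vehicles. Section 7 concludes.

## 2 The Model

### 2.1 Diverges

Let $I$ index at least two exits, where lane $i$ leads to exit $i$. Let $x_{ij}\ge0$ be the flow that is bound for exit $i$ and travels on lane $j$. It is *steadfast* if $j=i$ and *bypassing* otherwise. The demand for exit $i$, the load of lane $i$, and the flow cutting into lane $i$ are
$$d_i=\sum_j x_{ij},\qquad L_i=\sum_j x_{ji},\qquad B_i=\sum_{j\ne i}x_{ij}.$$
The individual and social costs are
$$J_{ij}(x)=\ell_j(L_j,B_j)+\kappa_{ij}(x_{ij}),\qquad J_{\rm soc}(x)=\sum_{i,j}x_{ij}J_{ij}(x),$$
where $\kappa_{ii}=0$. We assume that $\ell_i$ is continuous and nondecreasing in $B$, and that $\ell_i(\cdot,B)$ and $\kappa_{ij}$, $i\ne j$, are increasing bijections of $[0,\infty)$.

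**Example 1.** The model of [1], with $\gamma_i>1$, has two exits, total demand one, and
$$\ell_i(L,B)=L(C_i^t+C_i^cB),\qquad \kappa_{ij}(b)=(\gamma_i-1)C_j^t\,b .$$
Its calibrated values are $C_i^t=C_i^c=1$ and $\gamma_i=2.7$.

An assignment $x$ is an *equilibrium* if $x_{ij}>0$ implies $J_{ij}=\min_kJ_{ik}$. A second model $(\tilde\ell,\tilde\kappa)$ in the same class *reproduces the counts* if every equilibrium of the true model, at every demand, is also one of its equilibria. If a demand has several equilibria, we thus regard all of them as observable. Tildes will always refer to the second model.

An assignment is *voluntary* if $x_{ij}>0$ implies $J_{ij}\le J_{ii}$ in the true model. Equilibria are voluntary. So are the outcomes of tolling or banning bypasses, and of commanding any number of vehicles to remain steadfast.

### 2.2 Networks

Consider a finite directed network with any set of origin–destination pairs. The link costs $c_e(x_e)$ are *admissible* if they are $C^\infty$, with $c_e>0$ and $c_e'>0$ on $[0,\infty)$. Each demand vector $d$ then has a unique equilibrium link flow $x(d)$.

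**Definition 1.** A *regime* is a connected open set $\Omega$ of demands on which the set $R$ of cheapest routes is constant and $x(d)$ can be produced by route flows that are positive on all of $R$. Admissible costs $\tilde c$ *reproduce the counts on* $\Omega$ if their equilibrium link flow is $x(d)$ for every $d\in\Omega$.

Identify routes with their incidence vectors. Let $W$ be the span of $R$. Let $Z\subseteq W$ be the span of the differences of routes in $R$ that serve the same pair, so that $Z$ is the space of reroutings.

Take the finest partition of the links for which $Z$ is a direct sum of subspaces supported on the parts. The parts whose subspace is nonzero are the *blocks*. The flow on every other link is fixed by the demand.

From now on we fix one block $E$, put $m=|E|$, and restrict all vectors, as well as $W$ and $Z$, to $E$. The social cost of the block is
$$J_{\rm soc}(x)=\sum_{e\in E}x_ec_e(x_e).$$
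The *observed range* of link $e$ is the interval $I_e=\{x_e(d):d\in\Omega\}$.

**Definition 2.** For $X\subseteq E$, let $W|_X$ be the projection of $W$ onto the coordinates in $X$, and let $Z_X$ consist of the vectors of $Z$ supported in $X$. The number of *degrees of freedom* of $X$ is
$$\nu(X)=\dim W|_X-\dim Z_X .$$
The block is *rigid* if $\nu(X)\ge2$ whenever $|X|\ge2$.

Thus $\nu(X)$ counts the flow patterns on $X$ modulo reroutings inside $X$. Two links are *in series* if their coordinates are proportional on $W$. They are *in parallel* if together they support a nonzero vector of $Z$.

**Example 2.** A subnetwork that is entered at one node and left at one node, with no origin or destination inside, has $\nu=1$. If the network has a single origin–destination pair, then $\nu(E)=1$, so no block is rigid.

**Definition 3.** Fix $N\ge6\bar m^2$, where $\bar m$ is the number of links in the network. A property holds for *almost all costs* if, for every vector $c^0$ of smooth nonnegative nondecreasing functions, it holds for $c^0+\theta$ for Lebesgue almost every vector $\theta$ of polynomials of degree $N$ with positive coefficients.

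Such a property holds after an arbitrarily small polynomial perturbation of any admissible costs. Taking $c^0=0$, it also holds for almost all polynomial costs of degree $N$ with positive coefficients.

## 3 Identification Properties

In this section, we show that rigidity governs identification.

Let $p=\dim Z$, and let the columns of the $m\times p$ matrix $A$ be a basis of $Z$. Write $z_e\in\mathbb R^p$ for its rows. They are nonzero and span $\mathbb R^p$.

**Remark 1.** A $p\times p$ matrix that has every $z_e$ as an eigenvector is scalar. Otherwise, grouping the links by eigenvalue would split $Z$ into a direct sum, and $E$ would not be a block.

For smooth functions $h=(h_e)$ and positive $x\in W$, define
$$G_h(x)=\sum_{e\in E}h_e(x_e)z_e,\qquad G=G_c .$$
Let $M=\{x(d):d\in\Omega\}$. Wardrop's conditions give $G=0$ on $M$. If $\tilde c$ reproduces the counts, then also $G_{\tilde c}=0$ on $M$, because any route flows that meet the demand and produce an equilibrium link flow use only cheapest routes.

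Put $D=\operatorname{diag}(c_e'(x_e))$. Since $A^\top DA$ is positive definite, $G$ is a submersion, and the projection of $\{G=0\}$ to $W/Z$ is a local diffeomorphism. This projection is injective because the costs are strictly increasing. The class of $x(d)$ in $W/Z$ is given by a surjective linear function of $d$. Hence $M$ is a connected open subset of the manifold $\{G=0\}$. Its tangent space is
$$U=W\cap(DZ)^\perp .$$

### 3.1 Generic Equilibria

**Proposition 1.** *Every nonempty $X\subseteq E$ has $\nu(X)\ge1$. For almost every positive diagonal $D$, no coordinate vanishes identically on $U$, and if the block is rigid, any two coordinates are linearly independent on $U$.*

*Proof.* At an equilibrium $x$, the cost vector on $X$ is orthogonal to $Z_X$ but not to $x|_X$. This gives $\nu(X)\ge1$.

For subspaces $V_1,V_2\subseteq\mathbb R^F$ and almost every diagonal $D$,
$$\dim(V_1+DV_2)=\min_{Y\subseteq F}\big(|F\setminus Y|+\dim V_1|_Y+\dim V_2|_Y\big).\tag{1}$$
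To see this, stack a basis of $V_1$ on a basis of $DV_2$. The terms in the Laplace expansion of a minor carry distinct monomials in $D$. So the generic rank is the largest size of a union of two column sets, one independent in each basis matrix. The matroid union theorem [14] states that this size is the right side of (1).

The coordinates in $S\subseteq E$ are independent on $U$ exactly when $U^\perp=W^\perp\oplus DZ$ projects injectively onto the coordinates in $F=E\setminus S$. For $X=E\setminus Y$ we have
$$\dim W^\perp|_Y=\dim W^\perp-|X|+\dim W|_X,\qquad \dim Z|_Y=p-\dim Z_X .$$
By (1), the projection of $U^\perp$ therefore has dimension
$$\dim U^\perp-|S|+\min_{X\supseteq S}\nu(X).$$
Taking $|S|=1$ and $|S|=2$ proves the claims. ∎

Fix a complement $V$ of $Z$ in $W$. Near a point $x\in M$, write $M$ as $\{x+\xi(y)\}$, where $y\in V$ is small and $\xi(y)-y\in Z$. Let
$$a_{n,e}=c_e^{(n)}(x_e)/n!,\qquad a=(a_1,\dots,a_N).$$
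The Taylor terms of $\xi$ are found recursively from $G(x+\xi(y))=0$ by inverting $A^\top DA$. So the term $\xi_n$ of degree $n$ depends only on $a_1,\dots,a_n$. Its coefficients are rational in these, with no poles for $a_1>0$. The linear term $r=\xi_1$ maps $V$ onto $U$, and
$$\xi_2=-A(A^\top DA)^{-1}\sum_e a_{2,e}\,r_e^2\,z_e .\tag{2}$$

Let $K_n(a)$ be the space of all $(\eta_1,\dots,\eta_n)\in(\mathbb R^E)^n$ such that
$$\sum_e z_e\sum_{l=1}^n\eta_{l,e}\,\xi_e(y)^l=O(|y|^{n+1}).\tag{3}$$
It is the kernel of a matrix that is rational in $a_1,\dots,a_n$. If $G_h$ vanishes on $M$, the Taylor coefficients of $h$ at $x$ lie in $K_n(a)$. Let $\sigma_n$ be the minimum of $\dim K_n(a)$ over all $a$ with $a_1>0$. Since $(a_1,\dots,a_n)\in K_n(a)$, we have $1\le\sigma_n\le mn$.

**Definition 4.** The point $x\in M$ is *generic* if the following hold.

1. The linear forms $r_e$ are nonzero, and they are pairwise independent if the block is rigid.
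2. $\dim K_n(a)=\sigma_n$ for all $n\le N$.
3. $\xi_2\ne0$.
4. The vector $\sum_ea_{1,e}x_ez_e$ is nonzero, and if $p\ge2$ it is not a multiple of any $z_j$.

**Proposition 2.** *For almost all costs, in every regime and block, $x(d)$ is generic for almost every $d$.*

*Proof.* Fix a positive $x$. Each condition fails only on a null set of $a$. For the first, this is Proposition 1. For the second, the rank of a rational matrix is maximal outside a proper algebraic set. The third follows from (2), and the fourth holds because the $z_e$ span $\mathbb R^p$.

Now fix $c^0$, the route set $R$ and the block. Choose a demand $d$, a positive $x$ in the coset of $Z$ determined by $d$, a vector $v\in Z^\perp$, and coefficients $a$. There is a unique vector $\theta$ of polynomials of degree at most $N$ on the block such that $c^0+\theta$ has values $v$ and Taylor coefficients $a$ at $x$.

The map $(d,x,v,a)\mapsto(d,\theta)$ is smooth. Its domain and target have equal dimension, since $p+(m-p)+mN=m(N+1)$. It therefore maps null sets to null sets. Hence the pairs $(d,\theta)$ with a nongeneric equilibrium form a null set. Apply Fubini's theorem, and take the union over the finitely many route sets and blocks. ∎

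### 3.2 Uniqueness of the Costs

We need an elementary fact about powers.

**Proposition 3.** *Let $r_e$, $e\in E$, be pairwise independent linear forms, and let $n\ge2m$. If $\sum_er_e^nq_e=0$, where the $q_e$ are all constants or all linear forms, then every $q_e$ is zero.*

*Proof.* Fix $e$. For each $j\ne e$, choose $v_j$ with $r_j(v_j)=0\ne r_e(v_j)$. The operator $\prod_{j\ne e}\partial_{v_j}^2$ annihilates every term except that of $e$.

Suppose that $q_e\ne0$. If $q_e$ is a constant or a multiple of $r_e$, the remaining term becomes a nonzero multiple of a power of $r_e$. Otherwise it becomes $C\,r_e^{n-2m+2}q_e+C'r_e^{n-2m+3}$ with $C\ne0$. In both cases it is nonzero, a contradiction. ∎

The next proposition is the key step. At a generic point, any alternative explanation of the counts can be adjusted to survive a high order change in the cost of a single link. We show that this forces it to be proportional to the true one to first order.

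**Proposition 4.** *Let the block be rigid, and let the generic points be dense in $M$. If $h$ is smooth and $G_h=0$ on $M$, there is a constant $\lambda$ such that $dG_h(x)=\lambda\,dG(x)$, as linear maps on $W$, for all $x\in M$.*

*Proof.* Since $G$ is a submersion, Hadamard's lemma gives $G_h=TG$ near each point of $M$, with $T$ a smooth $p\times p$ matrix function. On $M$ we have $dG_h=T\,dG$, which determines $T$ there. So $T$ is a smooth function on all of $M$. It suffices to show that, at each generic point $x$, the matrix $T(x)$ is scalar and the derivative of $T$ along $M$ vanishes.

*Step 1: the dimensions stabilize.* For $n\ge2m$, the truncation $K_n(a)\to K_{n-1}(a)$ is injective. Indeed, an element of its kernel satisfies $\sum_e\eta_{n,e}r_e^nz_e=0$, so it is zero by Proposition 3. Thus
$$2m^2\ge\sigma_{2m}\ge\sigma_{2m+1}\ge\dots\ge\sigma_N\ge1 .$$
Since $N\ge2m+4m^2$, there is an $n$ with $2m<n<N$ and $\sigma_{n-1}=\sigma_{n+1}$.

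*Step 2: perturbing one link.* Fix $e$, and add $\tau(t-x_e)^n$ to $c_e(t)$. Denote the new Taylor coefficients by $\hat a$ and the new parametrization by $\hat\xi$. The linear term of $\hat\xi$ is still $r$, and
$$G(x+\hat\xi)=-\tau\,\hat\xi_e^{\,n}z_e .\tag{4}$$
Conditions 1 and 2 of Definition 4 are open, so they hold at $\hat a$ for small $\tau\ne0$. The truncation $K_{n+1}(\hat a)\to K_{n-1}(\hat a)$ is then an injection between spaces of equal dimension, and hence a bijection. Moreover, $K_{n-1}(\hat a)=K_{n-1}(a)$.

Some element of $K_{n+1}(\hat a)$ therefore agrees with the Taylor coefficients of $h$ up to order $n-1$. Let it differ from them by $\beta$ in order $n$ and by $\beta'$ in order $n+1$. Substituting $G_h=TG$ and (4) into (3) gives
$$-\tau\,T(x+\hat\xi)\,z_e\,\hat\xi_e^{\,n}+\sum_jz_j\big(\beta_j\hat\xi_j^{\,n}+\beta_j'\hat\xi_j^{\,n+1}\big)=O(|y|^{n+2}).\tag{5}$$

*Step 3: comparing degrees.* By Proposition 3, the terms of degree $n$ in (5) give
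$$\beta_j=0\quad(j\ne e),\qquad \tau\,T(x)z_e=\beta_ez_e .$$
As $e$ is arbitrary, $T(x)$ is scalar by Remark 1.

The terms $-\tau T(x)z_e\hat\xi_e^{\,n}$ and $\beta_ez_e\hat\xi_e^{\,n}$ now cancel identically. Let $T_1(y)$ be the derivative of $T$ at $x$ in the direction $r(y)$. The remaining terms of degree $n+1$ read
$$\tau\,T_1(y)z_e\,r_e^n=\sum_j\beta_j'\,r_j^{n+1}z_j .$$
Proposition 3 gives $T_1(y)z_e=(\beta_e'/\tau)\,r_e(y)\,z_e$. By Remark 1, $T_1(y)$ is scalar. As a linear function of $y$, this scalar is a multiple of $r_e$ for every $e$. The $r_e$ are pairwise independent, so $T_1=0$. Since $r$ maps onto the tangent space, the proof is complete. ∎

We can now prove the main result.

**Theorem 1.** *For almost all costs $c$, the following holds in every regime $\Omega$ and every rigid block. If admissible costs $\tilde c$ reproduce the counts on $\Omega$, there is $\lambda>0$ such that*
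$$G_{\tilde c}(x)=\lambda G(x),\qquad \tilde J_{\rm soc}(x)-\tilde J_{\rm soc}(x')=\lambda\big(J_{\rm soc}(x)-J_{\rm soc}(x')\big)\tag{6}$$
*for all $x,x'\in W\cap\prod_eI_e$ with $x-x'\in Z$. In particular, at each demand the two models rank all assignments to $R$ within the observed ranges identically by their cost on the block.*

*Proof.* We use only that $\tilde c$ is admissible and that $G_{\tilde c}=0$ on $M$. Propositions 2 and 4 give $dG_{\tilde c}=\lambda\,dG$ on $M$. Restricted to $Z$, this says $A^\top\tilde DA=\lambda A^\top DA$, so $\lambda>0$.

Let $\mathcal N$ be the space of maps $G_h$ that vanish on $M$ together with their first derivatives. It contains $G_{\tilde c-\lambda c}$. We claim that $\mathcal N$ is closed under differentiation.

Let $H=G_h\in\mathcal N$ and $v\in W$. The map $\partial_vH$ has the same form, with functions $v_eh_e'$, and it vanishes on $M$. Proposition 4 gives $d(\partial_vH)=\mu(v)\,dG$ on $M$, where $\mu$ is a linear form on $W$. By the symmetry of second derivatives,
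$$\mu(v)\,dG(x)w=\mu(w)\,dG(x)v\qquad(x\in M,\ v,w\in W).$$
If $\mu\ne0$, then $\ker dG(x)=\ker\mu$ for all $x\in M$. In that case $M$ is an open part of an affine subspace, which contradicts $\xi_2\ne0$. Hence $\mu=0$, and the claim follows.

Now take $h=\tilde c-\lambda c$. By the claim, all derivatives of $G_h$ vanish on $M$. Fix $e$, and for each $j\ne e$ choose $v_j\in W$ whose $j$th coordinate is zero and whose $e$th coordinate is not. Applying $\prod_{j\ne e}\partial_{v_j}$ to $G_h$ leaves a nonzero multiple of $h_e^{(m-1)}(x_e)z_e$. So $h_e$ agrees on $I_e$ with a polynomial $P_e$.

A generic point lies in the interior of $\prod_eI_e$, because each $r_e\ne0$. The polynomial map $G_P$ has zero Taylor series at such a point, so it vanishes on $W$. This proves the first identity in (6).

The homogeneous parts of $G_P$ vanish separately. Therefore
$$\sum_e\big(P_e(x_e)+x_eP_e'(x_e)\big)z_e=0\qquad(x\in W).$$
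This says that $\sum_ex_eP_e(x_e)$ is constant along $Z$, which is the second identity. ∎

### 3.3 Nonuniqueness of the Costs

**Theorem 2.** *For almost all costs $c$, the following holds in every regime $\Omega$ and every block that is not rigid and has no two links in series or in parallel. For almost every $d\in\Omega$ and every sufficiently small ball $\Omega'$ around $d$, there are admissible costs $\tilde c$ that reproduce the counts on $\Omega'$, and two assignments that $c$ and $\tilde c$ rank in strictly opposite orders. These assignments have the same demand, differ only on the block, and lie there within the ranges observed on $\Omega'$.*

*Proof.* Let $x^0=x(d)$ be generic, and choose $X$ with $|X|\ge2$ and $\nu(X)=1$. By the implicit function theorem, the positive vectors of $W|_X$ whose cost vector is orthogonal to $Z_X$ form a smooth curve. This curve contains the projection of $M$. Since each $r_e\ne0$, near $x^0|_X$ it has a parametrization $t\mapsto(\chi_e(t))_{e\in X}$ with every $\chi_e'\ne0$. Take $\Omega'$ with closure in $\Omega$, so small that its equilibria project into this arc.

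For $x\in W$ near $x^0$, put $t_e=\chi_e^{-1}(x_e)$ for $e\in X$. No two links are in series, so we can choose $x$ arbitrarily close to $x^0$ with all $t_e$ distinct. The gradient of the social cost along $Z$ at $x$ is
$$s=\sum_e\big(c_e(x_e)+x_ec_e'(x_e)\big)z_e .$$
At $x^0$ this is the vector in condition 4 of Definition 4. By continuity, $s$ also satisfies that condition.

We will construct admissible costs $\tilde c$, uniformly close to $c$, such that $G_{\tilde c}$ vanishes at the equilibria of $\Omega'$ and the corresponding gradient $\tilde s$ is not a nonnegative multiple of $s$. This suffices. Routes outside $R$ remain more expensive, so $\tilde c$ reproduces the counts. Some $\zeta$ satisfies $s\cdot\zeta>0>\tilde s\cdot\zeta$, and the two assignments are $x$ and $x+\varepsilon A\zeta$ for small $\varepsilon>0$. They are feasible because $x^0$ uses every route in $R$.

*Case A: $p\ge2$.* There is a nonzero $\omega\in Z^\perp$ supported in $X$. Otherwise $Z|_X=W|_X=\mathbb R^X$, so $Z_X$ would be a hyperplane in $\mathbb R^X$, and any two links of $X$ would be in parallel.

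Choose $j$ with $\omega_j\ne0$. Let $g$ be smooth, small in $C^1$, and supported so close to $t_j$ that it vanishes near the other $t_e$. Require also that $g(t_j)=0\ne g'(t_j)$. Set
$$\tilde c_e(\chi_e(t))=c_e(\chi_e(t))+\omega_e\,g(t)\qquad(e\in X),$$
and leave the costs unchanged elsewhere. At each equilibrium of $\Omega'$, the cost vector changes by a multiple of $\omega$, so $G_{\tilde c}=0$. At $x$, the difference $\tilde s-s$ is a nonzero multiple of $z_j$. Hence $\tilde s$ is not a multiple of $s$.

*Case B: $p=1$.* If $Z_X=0$, the links of $X$ would be in series. So $Z_X=Z$ and $X=E$. The numbers $z_e$ take both signs, because $\sum_ec_ez_e=0$ at an equilibrium. Choose $j$ with $z_js<0$.

Let $g\ge0$ be a smooth bump around $t_j$ that vanishes near the other $t_e$, with $g(t_j)$ large and $\int g$ small. Set
$$\tilde c_e(\chi_e(t))=c_e(\chi_e(t))+\int_{-\infty}^tg(u)\,(c_e\circ\chi_e)'(u)\,du ,$$
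and extend $\tilde c_e-c_e$ by constants. Then $\tilde c_e'=(1+g)c_e'>0$. Since $\sum_ez_e(c_e\circ\chi_e)'=0$, we have $G_{\tilde c}=0$ along the arc. Finally, $\tilde s$ equals $s+g(t_j)x_jc_j'(x_j)z_j$ up to a small error, so its sign is opposite to that of $s$. ∎

## 4 Model Calibration

For networks with one destination, rigidity has a simple description.

**Corollary 1.** *Consider a regime with one destination, and suppose that the used links form a simple 2-connected undirected graph $\mathcal G$. Let $\mathcal G^+$ be obtained by joining a new vertex to the destination and to every origin. Then the used links form one block, which is rigid if and only if $\mathcal G^+$ is 3-connected. In particular, Theorem 1 applies whenever $\mathcal G$ is 3-connected and there are at least two origins.*

*Proof.* Every directed path of used links from an origin to the destination is cheapest. Choose a spanning tree of used links directed toward the destination. For a link $(u,v)$ outside the tree, take a path from an origin to $u$, and continue it either along the tree, or along $(u,v)$ and then the tree. The difference of these two routes is the fundamental cycle of the link. So $Z$ is the cycle space of $\mathcal G$, and there is one block.

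It follows that $W$ is the projection of the cycle space of $\mathcal G^+$. Let $E^+$ be the edge set of $\mathcal G^+$, and let $\operatorname{rk}$ be its graphic rank function. Counting dimensions gives
$$\nu(X)=\operatorname{rk}X+\operatorname{rk}(E^+\setminus X)-\operatorname{rk}E^+ .$$
In a simple 3-connected graph, this is at least two whenever both sets have at least two edges [14, Chapter 8]. This proves rigidity.

Conversely, suppose that two vertices separate $\mathcal G^+$. Neither is the new vertex, since $\mathcal G$ is 2-connected. Take a component of the remaining graph that does not contain the new vertex. The set $X$ of links incident to it has $|X|\ge2$ and $\nu(X)\le1$.

Finally, joining a new vertex to three or more vertices preserves 3-connectivity. ∎

Such regimes exist on every acyclic network whose links all lie on routes. Choose positive route flows and node potentials that decrease along the links. Any admissible costs that match the potential differences at these flows make all routes cheapest, and this persists for nearby costs and demands.

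**Example 3.** The restriction to almost all costs cannot be removed. Let $\mathcal G$ be the graph of the cube, with two origins, so that the block is rigid. Let the costs be affine and admissible. Then $m=12$, $p=5$, and $M$ is an open part of a plane $x^0+U$.

The condition $A^\top\operatorname{diag}(\mu)U=0$ consists of ten equations in twelve unknowns. So it has a solution $\mu$ that is not proportional to the true slopes. For small $\varepsilon\ne0$, the costs $\tilde c_e(t)=c_e(t)+\varepsilon\mu_e(t-x_e^0)$ reproduce the counts near $x^0$. Every edge of the cube is the intersection of two faces, so $A^\top(\tilde D-\lambda D)A=0$ would force $\tilde D=\lambda D$. Hence (6) fails.

For polynomial costs, calibration reduces to a finite linear system.

**Corollary 2.** *For almost all polynomial costs of degree $N$ with positive coefficients, the following holds in every regime $\Omega$ and rigid block, for almost every choice of $m(N+1)$ demands $d^l\in\Omega$. Any admissible polynomial costs $\tilde c$ of degree at most $N$ that solve*
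$$\sum_e\tilde c_e\big(x_e(d^l)\big)z_e=0\quad\text{for all }l$$
*satisfy (6), with no restriction to the observed ranges.*

*Proof.* The map $d\mapsto x(d)$ is analytic on $\Omega$. Suppose that a polynomial vector $h$ solves the equations chosen so far, but $G_h$ does not vanish on $M$. Then almost every further demand excludes $h$ and lowers the dimension of the solution space. The initial dimension is $m(N+1)$, so after that many demands every solution has $G_h=0$ on $M$. The proof of Theorem 1 applies, and the polynomial identities (6) extend to $W$. ∎

If there is one block and $R$ contains all routes, these finitely many counts determine, within the polynomial class, the social optimum at every demand.

## 5 Socially Optimal Lane Change Behavior

We now return to diverges. Their costs are nonseparable, so they need a separate argument, but the results will hold without genericity.

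### 5.1 Two Exits

At an equilibrium with two exits, bypassing occurs in at most one direction, since each direction requires the other lane to be strictly cheaper. Suppose that $b=x_{12}>0$. Then lane 1 has positive cost, so $x_{11}>0$, and the equilibrium condition is
$$\ell_1(L_1,b)=\ell_2(L_2,0)+\kappa_{12}(b),\qquad L_1=d_1-b,\quad L_2=d_2+b .\tag{7}$$
An assignment without bypassing is an equilibrium exactly when (7) holds with $b=0$.

**Proposition 5.** *Take Example 1 with symmetric coefficients. Put $\rho=C^c/C^t$ and $\bar L=(\gamma-1)/\rho$, and fix $Q<\bar L$. Define a twin model by*
$$\tilde\ell_i(L,B)=-\log(1-L/\bar L)\quad(L\le Q),\qquad \tilde\kappa_{ij}(b)=\log(1+\rho b),$$
*with any increasing unbounded continuous extension beyond $Q$. The two models have the same unique equilibrium whenever $d_1+d_2\le Q$. If also $d_1\ne d_2$, the social optimum has strictly less bypassing than the equilibrium in the original model, and strictly more in the twin.*

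*Proof.* For the original model, (7) reads $L_1(1+\rho b)=L_2+(\gamma-1)b$. This is equivalent to
$$(1-L_1/\bar L)(1+\rho b)=1-L_2/\bar L .\tag{8}$$
Taking logarithms gives (7) for the twin. The left side of (8) increases with $b$ and the right side decreases. So the common equilibrium is unique, and only vehicles bound for the busier exit bypass.

Let $d_1>d_2$, and let $b^*>0$ be the equilibrium value. In either model an optimum has $x_{21}=0$. Indeed, reducing both bypass flows equally lowers the cost, and bypassing only onto the busier lane is worse than not bypassing, because $L\,\ell(L,0)$ is convex.

In the original model,
$$\frac{dJ_{\rm soc}}{db}=C^cL_1^2-2(J_{11}-J_{12}),$$
which is positive for all $b\ge b^*$. In the twin, $\tilde J_{\rm soc}$ is strictly convex in $b$. At $b=b^*$, equation (8) gives
$$\frac{d\tilde J_{\rm soc}}{db}=-\frac{L_1}{\bar L-L_1}+\frac{L_2}{\bar L-L_2}+\frac{\rho b}{1+\rho b}=-\frac{\rho b}{1+\rho b}\cdot\frac{L_1}{\bar L-L_1}<0 .$$
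The two signs prove the claim. ∎

The calibrated model of [1] has $\bar L=1.7$ and $Q=1$, so the proposition applies. In its twin, cutting in does not delay the target lane at all. This does not show that the conclusion of [1] is false for real traffic. It shows that the conclusion rests on the chosen formulas and cannot be confirmed by equilibrium counts alone.

The ambiguity is not special to these formulas.

**Proposition 6.** *Take any two-exit model and any equilibrium with bypassing. There are models that reproduce the counts at all demands and in which the ratio of the cost of this equilibrium to the cost of not bypassing is arbitrarily large.*

*Proof.* For $k>0$ and $j\ne i$, set
$$\tilde\kappa_{ij}=(1+k)\kappa_{ij},\qquad \tilde\ell_i(L,B)=\ell_i(L,B)+k\min\{\kappa_{ij}(B),\ell_i(L,B)\}.$$
These functions belong to our class. When (7) holds, we have $\ell_1\ge\kappa_{12}(b)$, so both of its sides increase by $k\kappa_{12}(b)$. The other direction is symmetric, so the counts are reproduced. The cost of the equilibrium rises by $k\,d_1\kappa_{12}(b)$, while the cost of not bypassing is unchanged. ∎

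### 5.2 Three or More Exits

Suppose that a second model reproduces the counts. Let $\Lambda_i(\cdot,B)$ be the inverse of $\ell_i(\cdot,B)$, and define
$$\phi_i(u,B)=\tilde\ell_i(\Lambda_i(u,B),B),\qquad \psi_{ij}=\tilde\kappa_{ij}\circ\kappa_{ij}^{-1}.$$
These continuous functions translate true costs into fitted costs. For a positive vector $u$ of lane costs, put
$$x_{ij}=\kappa_{ij}^{-1}\big((u_i-u_j)^+\big)\quad(i\ne j),\qquad x_{ii}=\Lambda_i(u_i,B_i)-\sum_{j\ne i}x_{ji}.$$
Call $u$ *attainable* if every $x_{ii}>0$. In that case $J_{ij}=\max(u_i,u_j)$, so $x$ is an equilibrium. The attainable vectors form an open set that contains all positive constant vectors. Any vector becomes attainable after a large constant is added to its entries.

For attainable $u$, the equilibrium conditions of the second model give
$$\phi_i(u_i,B_i)-\phi_j(u_j,B_j)=\psi_{ij}(u_i-u_j)\qquad\text{whenever }u_i\ge u_j .\tag{9}$$
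For constant $u$, this shows that $\phi_i(\cdot,0)$ is a single function $\phi$, independent of $i$.

**Proposition 7.** *For any number of exits, suppose that $\phi(t)=\psi_{ij}(t)=\lambda t$ for all $t\ge0$ and $i\ne j$. Then $\tilde J_{ij}(x)=\lambda J_{ij}(x)$ for all $i,j$ and every voluntary assignment $x$.*

*Proof.* It suffices to show that $\tilde\ell_i(L_i,B_i)=\lambda u$, where $u=\ell_i(L_i,B_i)$. This is immediate if $L_i=0$ or $B_i=0$, so let both be positive. We construct an equilibrium in which lane $i$ has the same state.

For $v\in[0,u]$ and $j\ne i$, let $y_j(v)$ be the solution of
$$\max\{v,\ell_j(y,0)\}+\kappa_{ij}(y)=u .$$
It is continuous in $v$, and $y_j(u)=0$. Since $x$ is voluntary, $\ell_j(x_{ij},0)+\kappa_{ij}(x_{ij})\le u$, and so $y_j(0)\ge x_{ij}$. Hence some $v<u$ satisfies $\sum_{j\ne i}y_j(v)=B_i$, and then every $y_j(v)>0$. Set
$$x'_{ii}=L_i,\qquad x'_{ij}=y_j(v),\qquad x'_{jj}=\big(\Lambda_j(v,0)-y_j(v)\big)^+\quad(j\ne i),$$
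with all other flows zero.

Every option for exit $i$ costs $u$. Vehicles bound for other exits pay $v$, and no lane costs less. Thus $x'$ is an equilibrium, and nobody cuts into any lane $j\ne i$. The second model therefore satisfies
$$\tilde\ell_i(L_i,B_i)=\tilde J_{ij}(x')=\lambda J_{ij}(x')=\lambda u .\qquad∎$$

**Theorem 3.** *At a diverge with at least three exits, any model that reproduces the counts satisfies $\tilde J_{ij}=\lambda J_{ij}$ and $\tilde J_{\rm soc}=\lambda J_{\rm soc}$ on all voluntary assignments, for one constant $\lambda>0$.*

*Proof.* Let $i,j,k$ be distinct, and let $s,t\ge0$. Choose an attainable $u$ with $u_i-u_j=s$ and $u_j-u_k=t$. By (9),
$$\psi_{ij}(s)+\psi_{jk}(t)=\psi_{ik}(s+t).$$
Setting $s=0$ or $t=0$, over all triples, shows that all the $\psi_{ij}$ coincide. Their common value is additive and increasing, so it is $t\mapsto\lambda t$ with $\lambda>0$.

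Put $\delta(v)=\phi(v)-\lambda v$. Nobody cuts into a cheapest lane, so (9) gives
$$\phi_1(u_1,B_1)-\lambda u_1=\delta\big(\min_ju_j\big).\tag{10}$$
Fix $v>0$, and start from $u=(v+\varepsilon,v,\dots,v)$, which is attainable for small $\varepsilon>0$. Lower $u_2$ by a small $s>0$, and raise $u_3$ just enough to keep $B_1$ unchanged. This is possible because $x_{13}>0$, and the new vector is still attainable.

The left side of (10) does not change, so $\delta(v-s)=\delta(v)$. Thus the continuous function $\delta$ is constant on a left neighborhood of every $v>0$, and hence constant. Since $\delta(0)=0$, Proposition 7 applies. ∎

## 6 Mixed Autonomy Setting

In [1], autonomous vehicles are commanded in order to reduce the social cost. We now show that they can also be used to measure it.

Let $\alpha\in(0,1]$. A *command* is a matrix $w\ge0$ with $\sum_jw_{ij}\le\alpha d_i$ for each $i$. An assignment $x\ge w$ is an *induced equilibrium* if $x_{ij}>w_{ij}$ implies $J_{ij}=\min_kJ_{ik}$. A second model *reproduces the counts at penetration* $\alpha$ if every induced equilibrium of the true model, at every demand, is induced by the same command in the second model.

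**Theorem 4.** *At a two-exit diverge, for every $\alpha>0$, any model that reproduces the counts at penetration $\alpha$ satisfies the conclusion of Theorem 3.*

*Proof.* Let $s>0$ and $u>t>0$, and put $b=\kappa_{12}^{-1}(s)$ and $b'=\kappa_{21}^{-1}(t)$. We compare three observations.

The first two use no command and have lane costs $(u+s,u)$ and $(u-t,u)$. When these are attainable, (9) gives
$$\phi_1(u+s,b)=\phi(u)+\psi_{12}(s),\qquad \phi_2(u,b')=\phi(u-t)+\psi_{21}(t).$$

In the third, a flow $w_{21}=b'$ is commanded to bypass along the more expensive lane. Set
$$x_{12}=b,\quad x_{21}=b',\quad x_{11}=\Lambda_1(u+s,b)-b',\quad x_{22}=\Lambda_2(u,b')-b .$$
The lane costs are $(u+s,u)$. This is an induced equilibrium provided that $x_{11},x_{22}>0$ and $b'\le\alpha(x_{22}+b')$. The vehicles bound for exit 1 use both lanes, so
$$\phi_1(u+s,b)=\phi_2(u,b')+\psi_{12}(s).$$
Combining the three equations yields
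$$\phi(u)-\phi(u-t)=\psi_{21}(t).\tag{11}$$

For $u$ in any compact subset of $(0,\infty)$, all three observations exist for all sufficiently small $s$ and $t$. On such a set, (11) gives $\phi(u+t)+\phi(u-t)=2\phi(u)$ for small $t$. So the continuous function $\phi$ is affine. It is increasing and $\phi(0)=0$, and hence $\phi(u)=\lambda u$ with $\lambda>0$.

For any fixed $s$ and $t$, the three observations exist once $u$ is large. Then (11) gives $\psi_{21}(t)=\lambda t$. The same holds for $\psi_{12}$ by symmetry, and Proposition 7 completes the proof. ∎

The informative command is one that no selfish driver would follow. Once it has been used at some positive penetration, the outcomes of all policies that hold vehicles steadfast, at every penetration, can be ranked correctly.

## 7 Conclusion

We studied when equilibrium counts determine the social cost without a parametric assumption. For almost all smooth separable costs, rigidity of a block is sufficient within the observed routes and flow ranges, and it is necessary for local data when there are no series or parallel links. At diverges, counts at all demands determine the costs of voluntary assignments up to scale, unless there are only two exits and no commanded vehicles.

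These results assume exact counts, and we have not bounded the effect of noise. The network theorems do not cover interactions between links. They also do not decide whether a particular small family, such as the quartic BPR costs, lies in the exceptional set. These questions remain open.
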